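# Upgrading a Classical Channel with a Quantum Output

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $W$ be a finite channel with $q$ inputs and a given input distribution. To upgrade $W$ is to find a channel with a small output from which the output of $W$ can be generated exactly. The cost is the resulting increase in mutual information. We ask what happens if the small output may be a quantum system of dimension $L$. We show that, for every $W$, the cost of quantum upgrading and the cost of ordinary degrading bound each other, up to a factor of at most $q$ in size and a logarithmic factor in cost. Classical upgrading has no such property. We exhibit channels for which dimension $q$ gives a cost tending to zero, while a classical upgrade costing at most one nat needs $\exp(\Omega(q/\log^2 q))$ letters. For fixed $q$, the worst-case power law $L^{-2/(q-1)}$ nevertheless remains optimal. Its constant does not: for binary inputs, a quantum output reduces the worst-case leading constant by a factor of at least two.

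## I. Introduction

The synthetic channels of a polar code [1] have too many output letters to be evaluated directly. Tal and Vardy [2] therefore place such a channel between two channels with $L$ letters. The degraded one is obtained by processing its output, and the upgraded one can be processed to reproduce its output.

The worst case of this approximation is well understood. For $q$ inputs, Kartowsky and Tal [3] showed that the loss of mutual information in degrading is $O(L^{-2/(q-1)})$; see also [4]. They also showed that the gain in upgrading can be $\Omega(L^{-2/(q-1)})$. Ordentlich and Tal [5] matched the latter bound with their one-hot algorithm. Recently, Zhao and Li [6] found the sharp worst-case asymptotics, $\pi^2/(12L^2)$, for upgrading a binary-input symmetric channel by a mixture of binary symmetric channels.

An upgraded channel is only a device for proving bounds, and those bounds rest on data processing. They remain valid if its output is a quantum state and the processing is a measurement. It is thus natural to ask whether the limits above are limits of upgrading, or only of classical upgrading.

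Our main result, Theorem 1, treats each channel separately. It says that quantum upgrading is governed by the same quantization problem as degrading. If $W$ can be degraded to $L$ letters at cost $\epsilon\le 1$, then it can be upgraded in dimension $qL$ at cost at most $\epsilon\log(eq/\epsilon)$, and a converse of the same form holds. For classical upgrades the first statement fails by a nearly exponential margin (Theorem 7).

We then turn to the worst case. The exponent of [5] is optimal also among quantum upgrades (Theorem 5). The constant in our lower bound is at least $1/24$ for every $q$, whereas the one in [3] decays with $q$. On the other hand, every binary-input channel has a quantum upgrade of cost at most $(1+o(1))\pi^2/(24L^2)$, half of the classical limit (Theorem 6).

Several lines of work are related.

- The least $L$ for which an upgrade *exists* is the nonnegative rank of $W$ in the classical case, and its complex positive semidefinite rank in the quantum case [7]. Our separation occurs at $L\ge q$, where both kinds of upgrade always exist.
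- Frenkel and Weiner [8] showed that, with shared randomness, $L$ classical letters reproduce any channel obtainable from dimension $L$. An upgrade has no shared randomness.
- Encoding probabilities as amplitudes in order to lower entropy is a known device. We take it from Gu, Wiesner, Rieper and Vedral [9].
- Our separating example is inspired by the exclusion game of Perry, Jain and Oppenheim [10]. There the receiver has an input of its own. Here it has none, and the separation comes from the limit on size.

We are not aware of earlier work on the trade-off between the dimension and the cost of a quantum upgrade of a classical channel.

Section II defines the problem and Section III restates it. Section IV gives the construction and the main theorem, which is proved in Section V. Section VI treats the worst case, and Section VII the separation. The binary case is worked out in the Appendix.

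## II. Setting

Let $(X,Y)\sim P_X(x)W(y|x)$, on finite alphabets $\mathcal X$ and $\mathcal Y$ with $|\mathcal X|=q\ge2$. All letters have positive probability, and logarithms are natural.

The *degrading cost* $\mathrm{DC}(L)$ is the infimum of $I(X;Y)-I(X;Z)$ over Markov chains $X-Y-Z$ with $|\mathcal Z|\le L$. The *upgrading cost* $\mathrm{UC}(L)$ is the infimum of $I(X;Z)-I(X;Y)$ over Markov chains $X-Z-Y$ with $|\mathcal Z|\le L$. An empty infimum is $+\infty$.

A *quantum upgrade* of dimension $L$ consists of $L\times L$ density matrices $\rho_x$ and matrices $E_y\succeq0$ with $\sum_yE_y=I$, such that
$$W(y|x)=\operatorname{Tr}\rho_xE_y\qquad\text{for all }x,y .$$
Write $\rho=\sum_xP_X(x)\rho_x$, and let $S$ and $D$ denote von Neumann entropy and relative entropy. The mutual information between $X$ and the quantum output is
$$\chi=S(\rho)-\sum_xP_X(x)S(\rho_x)=\sum_xP_X(x)D(\rho_x\|\rho).$$
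The cost of the upgrade is $\chi-I(X;Y)$, which is nonnegative by Holevo's bound [11]. The *quantum upgrading cost* $\mathrm{QC}(L)$ is the infimum of this cost over dimensions at most $L$. Diagonal matrices give the classical upgrades, so $\mathrm{QC}(L)\le \mathrm{UC}(L)$.

The cost has its usual meaning for polar codes. Let $B$ be the quantum output, take $N$ independent copies, and let $U^N$ be the polar transform of $X^N$. By data processing and the chain rule, the differences
$$H(U_i|U^{i-1},Y^N)-H(U_i|U^{i-1},B^N)$$
are nonnegative, and their average is the cost. We study a single upgrading step, and make no claim about the complexity of code construction.

## III. Operator Representation

### A. Restatement of setting

Put $\omega_x=P_X(x)\rho_x$. A quantum upgrade is then a family $\omega_x\succeq0$ and a measurement with $\operatorname{Tr}\omega_xE_y=P_{X,Y}(x,y)$. Its cost is
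$$H(X|Y)+\sum_x\operatorname{Tr}\omega_x\log\omega_x-\operatorname{Tr}\rho\log\rho,\qquad \rho=\sum_x\omega_x. \tag{1}$$
Two operations will be used.

*Restriction.* The $E_y$ may be compressed to the range of $\rho$. We may thus assume $\rho\succ0$. Also, any matrices $\omega_x\succeq0$ on $\mathbb C^{\mathcal Y}$ with diagonals $P_{X,Y}(x,\cdot)$ define an upgrade of dimension $\operatorname{rank}\rho$.

*Direct sum.* Let $Z=f(Y)$, and suppose that each $P_{X,Y|Z=z}$ has an upgrade of dimension $n_z$ and cost $c_z$. Weight these by $P_Z(z)$ and take their direct sum. By (1), this is an upgrade of $P_{X,Y}$ of dimension $\sum_zn_z$ and cost $\sum_zP_Z(z)c_z$.

### B. Square roots of posteriors

Associate with $y$ the unit vector $\psi_y=\big(\sqrt{P_{X|Y}(x|y)}\big)_{x\in\mathcal X}$, and define
$$K(L)=\min_{\mathcal C\subset\mathbb R^q,\ |\mathcal C|\le L}\ \mathbb E\min_{c\in\mathcal C}\|\psi_Y-c\|^2 .$$
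Let $h_2$ be the binary entropy function. Set $\varphi(t)=h_2(t)+t\log(q-1)$ for $0\le t\le1-1/q$, and $\varphi(t)=\log q$ for larger $t$. This function is concave and nondecreasing, and $\varphi(t)\le t\log(eq/t)$ for $t\le1$. By Fano's inequality, a $q\times q$ density matrix with an eigenvalue at least $1-t$ has entropy at most $\varphi(t)$.

### C. Trace inequalities

We use the following published facts. Here $G$ and $H$ are Hermitian.

1. For density matrices $\sigma$ and $\rho\succ0$, we have $D(\sigma\|\rho)\ge\operatorname{Tr}\sigma H-\log\operatorname{Tr}e^{\log\rho+H}$. This is the Gibbs variational principle; see [12].
2. $\operatorname{Tr}e^{G+H}\le\operatorname{Tr}\big[(e^{G/2}e^{H/2})^2\big]$. This is a strengthened Golden–Thompson inequality [12].
3. For a measurement $(E_y)$ and numbers $a_y>0$, we have $\log\sum_ya_yE_y\succeq\sum_y(\log a_y)E_y$. This is the operator Jensen inequality [13].
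4. If $H\succeq0$, then $t\mapsto\operatorname{Tr}e^{G-tH}$, $t\ge0$, is the Laplace transform of a positive measure on $[0,\infty)$. This is Stahl's theorem [14], needed only for Proposition 8.

## IV. The Construction

The construction has three steps.

1. Choose $\mathcal C$ attaining $K(L)$, and let $Z=f(Y)$ be a point of $\mathcal C$ nearest to $\psi_Y$.
2. For each $x$ and $z$, form the vector $v_{x,z}\in\mathbb R^{\mathcal Y}$ with entries $\sqrt{W(y|x)}\,\mathbb 1\{f(y)=z\}$.
3. On input $x$, output $\rho_x=\sum_zv_{x,z}v_{x,z}^{\mathsf T}$.

The diagonal of $\rho_x$ is $W(\cdot|x)$, and there are at most $qL$ vectors $v_{x,z}$. Hence this is a quantum upgrade of dimension at most $qL$.

**Theorem 1.** *For every $P_{X,Y}$ and every $L\ge1$,*
$$\mathrm{QC}(qL)+\mathrm{DC}(L)\le\varphi(K(L)),\qquad K(L)\le \mathrm{DC}(L),\qquad K(2L)\le16\,\mathrm{QC}(L).$$
*In particular,*
$$\mathrm{QC}(qL)\le\varphi\big(\mathrm{DC}(L)\big)\qquad\text{and}\qquad \mathrm{DC}(2L)\le\varphi\big(16\,\mathrm{QC}(L)\big). \tag{2}$$

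Section VII shows that both inequalities in (2) need the factor of order $\log q$ contained in $\varphi$.

## V. Proof of Theorem 1

### A. Informal Explanation

A classical upgrade must write every posterior of $Y$ as a mixture of its own posteriors. It therefore has to surround each cluster of posteriors, which can be expensive even if the cluster is small on average. Our construction reproduces a cluster exactly with $q$ pure states. If the cluster is small on average, these states are nearly parallel and carry little information.

For the converse, we take the outcome $Y$, prepare a state from it by the Petz recovery map, and measure again to obtain $Y'$. A small cost forces $\psi_{Y'}$ to be close to $\psi_Y$. Since $Y'$ was produced through an $L$-dimensional system, it acts as a fractional quantizer with $L$ centers, and this quantizer can be rounded.

### B. Formal Proof

**Claim 2.** *The cost $c$ of the construction satisfies $c+I(X;Y|Z)\le\varphi(K(L))$.*

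*Proof.* Let $M_z$ be the matrix with entries $M_z(y,x)=\sqrt{P_{X,Y|Z}(x,y|z)}$. The construction is a direct sum over $z$. In summand $z$, the states are pure and their average is $M_zM_z^{\mathsf T}$. Its cost is therefore $S(M_zM_z^{\mathsf T})-I(X;Y|Z=z)$.

The nonzero eigenvalues of $M_zM_z^{\mathsf T}$ are those of the $q\times q$ matrix
$$M_z^{\mathsf T}M_z=\mathbb E[\psi_Y\psi_Y^{\mathsf T}|Z=z]\succeq m_zm_z^{\mathsf T},\qquad m_z=\mathbb E[\psi_Y|Z=z].$$
Its largest eigenvalue is at least $\|m_z\|^2=1-t_z$, where $t_z=\mathbb E[\|\psi_Y-m_z\|^2|Z=z]$. Hence its entropy is at most $\varphi(t_z)$. Since $\mathbb Et_Z\le K(L)$, the claim follows from the concavity and monotonicity of $\varphi$. ∎

**Lemma 3.** *Consider a quantum upgrade of dimension at most $L$ and cost $c$, with $\rho\succ0$. Define*
$$\pi(y,y')=\operatorname{Tr}\big(\sqrt\rho\,E_y\sqrt\rho\,E_{y'}\big),\qquad w(y')=\operatorname{Tr}E_{y'} .$$
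*Then $\pi$ is a probability distribution with both marginals equal to $P_Y$, and*
$$\pi(y,y')\le P_Y(y)\,w(y'),\qquad\sum_{y'}w(y')\le L. \tag{3}$$
*Moreover, for $(Y,Y')\sim\pi$,*
$$c\ \ge\ -\log\mathbb E\langle\psi_Y,\psi_{Y'}\rangle\ \ge\ \tfrac12\,\mathbb E\|\psi_Y-\psi_{Y'}\|^2. \tag{4}$$

*Proof.* The marginals follow from $\sum_yE_y=I$. Nonnegativity and (3) follow from the inequality $0\le\operatorname{Tr}GH\le\operatorname{Tr}G\operatorname{Tr}H$ for $G,H\succeq0$.

Fix $x$ and numbers $a_y>0$, and put $G=\sum_ya_yE_y$. Apply Fact 1 with $H=2\log G$. Bounding its first term by Fact 3 and its second by Fact 2, we get
$$
\begin{aligned}
D(\rho_x\|\rho)&\ge\sum_yW(y|x)\log a_y^2-\log\operatorname{Tr}\big(\sqrt\rho\,G\sqrt\rho\,G\big)\\
&=\sum_yW(y|x)\log a_y^2-\log\mathbb E[a_Ya_{Y'}].
\end{aligned}
$$
Let $a_y$ decrease to $a_{x,y}=\sqrt{W(y|x)/P_Y(y)}$, and average over $x$. The first term becomes $I(X;Y)$. By Jensen's inequality,
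$$c\ge-\log\mathbb E\sum_xP_X(x)\,a_{x,Y}\,a_{x,Y'}=-\log\mathbb E\langle\psi_Y,\psi_{Y'}\rangle .$$
Finally, $-\log t\ge1-t$, and the $\psi_y$ are unit vectors. ∎

The constraints (3) are those of the linear relaxation of the $k$-median problem. We round by the filtering argument of Lin and Vitter [15].

**Claim 4.** *With $\pi$ as in Lemma 3, $K(2L)\le8\,\mathbb E\|\psi_Y-\psi_{Y'}\|^2$.*

*Proof.* Define
$$r_y^2=\mathbb E[\|\psi_y-\psi_{Y'}\|^2\,|\,Y=y],\qquad B_y=\{y':\|\psi_y-\psi_{y'}\|\le\sqrt2\,r_y\}.$$
By Markov's inequality, $\mathbb P(Y'\in B_y|Y=y)\ge1/2$. Thus (3) gives $w(B_y)\ge1/2$.

Go through the letters in nondecreasing order of $r_y$. Select $y$ if $B_y$ is disjoint from the sets of all letters selected earlier. At most $2L$ letters are selected. Every $B_y$ meets $B_{y^*}$ for some selected $y^*$ with $r_{y^*}\le r_y$, and so $\|\psi_y-\psi_{y^*}\|^2\le8r_y^2$. Averaging over $y$ proves the claim. ∎

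*Proof of Theorem 1.* The first inequality follows from Claim 2, since $\mathrm{DC}(L)\le I(X;Y|Z)$. For the second, let $X-Y-Z$ be any Markov chain with $|\mathcal Z|\le L$. Relative entropy dominates squared Hellinger distance, so
$$I(X;Y)-I(X;Z)=\mathbb E\,D(P_{X|Y}\|P_{X|Z})\ge\mathbb E\big\|\psi_Y-\sqrt{P_{X|Z}}\big\|^2\ge K(L).$$
The third inequality combines (4) with Claim 4. ∎

## VI. The Power Law

Let $\mathrm{UC}^*(q,L)$ and $\mathrm{QC}^*(q,L)$ be the suprema of $\mathrm{UC}(L)$ and $\mathrm{QC}(L)$ over all $P_{X,Y}$ with $|\mathcal X|=q$ and finite $\mathcal Y$. For $L\ge2^{q-1}$, [5, Theorem 2] gives
$$\mathrm{QC}^*(q,L)\le \mathrm{UC}^*(q,L)\le128(q-1)\big\lfloor L^{1/(q-1)}\big\rfloor^{-2}.$$

**Theorem 5.** *For all $q\ge2$ and $L\ge1$,*
$$\mathrm{QC}^*(q,L)\ge\frac{q-1}{8(q+1)}\,L^{-2/(q-1)}.$$
*Hence $\mathrm{QC}^*(q,L)=\Theta(L^{-2/(q-1)})$ as $L\to\infty$, for every fixed $q$.*

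*Proof.* Put $d=q-1$. Let $\Psi$ be uniform on the part of the unit sphere of $\mathbb R^q$ with nonnegative coordinates.

The points of the sphere within distance $r\le1$ of a given unit vector form a cap, smaller than a hemisphere, whose base has radius at most $r$. This cap occupies a fraction at most
$$\frac{\int_0^rs^{d-1}(1-s^2)^{-1/2}\,ds}{2\int_0^1s^{d-1}(1-s^2)^{-1/2}\,ds}\le\frac{r^d}{2}$$
of the sphere, as the substitution $s=rt$ shows. So it contains $\Psi$ with probability at most $2^q r^d/2=(2r)^d$.

Round $\Psi$ to a finite $\delta$-net of its range. Let $Y$ be the resulting point, and define $P_{X|Y}$ by $\psi_Y=Y$. For any upgrade of dimension at most $L$, (3) gives
$$\mathbb P(\|\psi_Y-\psi_{Y'}\|\le r)\le\sum_{y'}w(y')\,\mathbb P(\|\psi_Y-\psi_{y'}\|\le r)\le L\,(2(r+\delta))^d .$$
Put $r_0=\frac12L^{-1/d}$. Using (4) and letting $\delta\to0$, we obtain
$$\mathrm{QC}^*(q,L)\ge\int_0^{r_0}r\big(1-(r/r_0)^d\big)\,dr=\frac{d}{2(d+2)}\,r_0^2 ,\tag{5}$$
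which is the stated bound. ∎

Although the exponent is unchanged, the constant can improve. The following theorem is proved in the Appendix.

**Theorem 6.** *As $L\to\infty$,*
$$\frac{\pi^2}{96}-o(1)\ \le\ L^2\,\mathrm{QC}^*(2,L)\ \le\ \frac{\pi^2}{24}+o(1),\qquad\text{whereas}\qquad L^2\,\mathrm{UC}^*(2,L)\ \ge\ \frac{\pi^2}{12}-o(1).$$

We do not determine the exact quantum constant.

## VII. A Separation from Classical Upgrading

Fix $0<\beta\le1/2$. In the *exclusion channel*, $X$ is uniform on $\{1,\dots,q\}$ and $Y$ is a random subset of this set. It never contains $X$, and it contains each other symbol independently with probability $\beta$. Equivalently, the $q$ indicators $\mathbb 1\{X=x\}$ are sent through independent Z-channels.

**Theorem 7.** *The exclusion channel satisfies $\mathrm{DC}(1)\le2\beta$ and $\mathrm{QC}(q)\le\varphi(\beta)$, while for every $L$,*
$$\mathrm{UC}(L)\ge\log q-\log\Big(1+\frac{\log L}{\beta}\Big)-2\beta .$$
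*In particular, for $\beta=1/\log^2q$ and $q\to\infty$:*

- *$\mathrm{QC}(q)=O(1/\log q)$;*
- *$\mathrm{UC}(L)\le1$ requires $L\ge\exp(\Omega(q/\log^2q))$;*
- *$\mathrm{UC}(L)\ge(1-o(1))\log q$ whenever $\log L=q^{o(1)}$.*

In the last range, a classical upgrade must reveal almost all of the input.

*Proof.* Let $R$ be the law of a subset containing each symbol independently with probability $\beta$. Then
$$W(y|x)=\frac{R(y)\,\mathbb 1\{x\notin y\}}{1-\beta}. \tag{6}$$
Hence $\mathrm{DC}(1)=I(X;Y)\le\max_xD(W(\cdot|x)\|R)=-\log(1-\beta)\le2\beta$.

Apply the construction with a constant $Z$. By (6), the matrix $M^{\mathsf T}M$ of Claim 2 has diagonal entries $1/q$ and off-diagonal entries $(1-\beta)/q$. Its largest eigenvalue is at least $1-\beta$, so $\chi\le\varphi(\beta)$.

Now let $X-Z-Y$ be a classical upgrade with at most $L$ letters, and let $S_z$ be the support of $P_{X|Z=z}$. Given $Z=z$, the variables $X$ and $Y$ are independent and $X\notin Y$. Thus $Y$ is disjoint from all of $S_z$, and
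$$P_Z(z)\le\mathbb P(Y\cap S_z=\emptyset)\le(1-\beta)^{|S_z|-1}\le e^{-\beta(|S_z|-1)} .$$
It follows that $\mathbb E|S_Z|\le1+H(Z)/\beta$. Therefore
$$H(X|Z)\le\log\mathbb E|S_Z|\le\log(1+\beta^{-1}\log L),$$
which gives the bound on $\mathrm{UC}(L)$. The three consequences follow by substitution. ∎

The same channel shows that the first inequality in (2) is tight up to a constant factor, even if a much larger dimension is allowed.

**Proposition 8.** *Let $\beta=1/\log^2q$ and $q\to\infty$. Uniformly over $q\le L\le e^{\sqrt q}$, the exclusion channel has $\mathrm{QC}(L)=\Theta(1/\log q)$, although $\mathrm{DC}(1)\le2/\log^2q$.*

*Proof.* Only the lower bound remains. Take an upgrade of dimension at most $L$ with $\rho\succ0$, and put $F_x=\sum_{y\ni x}E_y$. Then $\operatorname{Tr}\rho_xF_x=0$ and $\operatorname{Tr}\rho F_x=b$, where $b=\beta(1-1/q)$.

By Fact 4, there is a random variable $\xi_x\ge0$ with $\operatorname{Tr}e^{\log\rho-tF_x}=\mathbb Ee^{-t\xi_x}$. Differentiating at $t=0$ gives
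$$\mathbb E\xi_x=b,\qquad\mathbb E\xi_x^2=b^2+\int_0^1\operatorname{Tr}\big(\rho^sG_x\rho^{1-s}G_x\big)\,ds,\qquad G_x=F_x-bI .$$
Use Fact 1 with $H=-tF_x$ and let $t\to\infty$. Together with the Cauchy–Schwarz inequality, this yields
$$D(\rho_x\|\rho)\ge-\log\mathbb P(\xi_x=0)\ge\mathbb P(\xi_x>0)\ge b^2/\mathbb E\xi_x^2 .$$
Let $g(s)=\frac1q\sum_x\operatorname{Tr}(\rho^sG_x\rho^{1-s}G_x)$. By convexity of $t\mapsto1/t$,
$$\chi\ge\frac{b^2}{b^2+\int_0^1g(s)\,ds}. \tag{7}$$

In an eigenbasis of $\rho$, the function $g$ is a nonnegative combination of exponentials, so it is log-convex. It satisfies $g(s)=g(1-s)$. Also $g(0)\le b$, because $F_x^2\preceq F_x$.

To bound $g(1/2)$, take $(Y,Y')\sim\pi$ as in Lemma 3 and set
$$\Gamma=\sum_x\big(\mathbb 1\{x\in Y\}-\beta\big)\big(\mathbb 1\{x\in Y'\}-b\big).$$
The second factors have mean zero, so $\mathbb E\Gamma=q\,g(1/2)$. By (3) and (6), $\pi(y,y')\le2R(y)w(y')$. Hoeffding's lemma, applied under $R$ for each fixed $y'$, gives $\mathbb Ee^{\lambda\Gamma}\le2Le^{q\lambda^2/8}$. Applying Jensen's inequality and optimizing over $\lambda>0$, we get
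$$g(1/2)\le\sqrt{\frac{\log(2L)}{2q}}\le be^{-\Lambda},\qquad\Lambda=\tfrac15\log q,$$
for large $q$.

Log-convexity now gives $g(s)\le be^{-2s\Lambda}$ on $[0,1/2]$, and hence $\int_0^1g\le b/\Lambda$. By (7), $\chi\ge b\Lambda/(1+b\Lambda)=\Omega(1/\log q)$. Subtracting $I(X;Y)\le2/\log^2q$ completes the proof. ∎

The second inequality in (2) also needs its factor $\log q$. Let $(X,X')$ be a uniform pair of distinct symbols, and let $Y=\{X,X'\}$ be the unordered pair. Taking $Z=X$ shows that $\mathrm{QC}(q)\le\log2$. For any degrading $Z$ with at most $2q$ letters, symmetry gives
$$2H(X|Z)\ge H(X,X'|Z)\ge\log\frac{q-1}2 .$$
Hence $\mathrm{DC}(2q)\ge\frac12\log q-O(1)$.

## Appendix: Quantum Upgrading in the Binary Case

We prove Theorem 6. The construction of Section IV loses a logarithm, so we use a different one. It is based on the half-cosine window familiar from optimal phase estimation [16]. The use of a non-Hermitian matrix in Lemma 10 is a form of the minimization over purifications in [17].

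### A. A Family of Vectors

**Lemma 9.** *For every $\eta>0$ there are integers $M\ge1$ and $n\le(1+\eta)M$, an $n\times n$ matrix $A$ with Hermitian part $T=(A+A^*)/2$, and unit vectors $\phi_u\in\mathbb C^n$ for $u\in[0,M]$, such that*
$$\langle\phi_u,T\phi_u\rangle=u,\qquad\tfrac13\|(T-u)\phi_u\|^2+\tfrac23\|(A-u)\phi_u\|^2\le\tfrac1{12}+\eta .$$

*Proof.* Work first in $L^2([-\pi,\pi],dk/2\pi)$. Let $T_0=-i\,d/dk$ with periodic boundary conditions, so that $T_0e^{ijk}=je^{ijk}$ for $j\in\mathbb Z$.

For real $v$, the unit vector $\xi_v(k)=\sqrt2\cos(k/2)e^{ivk}$ vanishes at $\pm\pi$. It thus lies in the domain of $T_0$, and
$$(T_0-v)\xi_v=\tfrac i2\tan(k/2)\,\xi_v .$$
This vector has norm $1/2$ and is orthogonal to $\xi_v$.

Fix $\delta\in(0,1)$. Let $\kappa(k)$ be $\frac12\tan(k/2)$ truncated to a bounded range, and put $A_0=T_0-i\kappa$. By dominated convergence, we may choose the truncation so that $\|(A_0-v)\xi_v\|\le\delta$. This norm does not depend on $v$.

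The $j$th Fourier coefficient of $\xi_v$ is
$$\frac{2\sqrt2}{\pi}\cdot\frac{\cos\pi(v-j)}{1-4(v-j)^2}=O\big((1+|v-j|)^{-2}\big).$$
Let $\Pi$ project onto the modes $-m\le j\le M+m$, and write $e_v=(I-\Pi)\xi_v$. Then
$$\|e_v\|+\|(T_0-v)e_v\|=O(m^{-1/2}),$$
uniformly in $M$ and in $v\in[-1,M+1]$.

On the range of $\Pi$, define $A=\Pi A_0\Pi$, whose Hermitian part is $T=\Pi T_0\Pi$. Let $\zeta_v=\Pi\xi_v/\|\Pi\xi_v\|$. Since $\kappa$ is bounded, we can choose $m$, independently of $M$, so that for all $v\in[-1,M+1]$,
$$|\langle\zeta_v,T\zeta_v\rangle-v|\le\delta,\qquad\|(T-v)\zeta_v\|\le\tfrac12+\delta,\qquad\|(A-v)\zeta_v\|\le2\delta .$$

By the intermediate value theorem, each $u\in[0,M]$ equals $\langle\zeta_v,T\zeta_v\rangle$ for some such $v$, and then $|u-v|\le\delta$. Take $\phi_u=\zeta_v$. The expression in the lemma is at most $\frac13(\frac12+2\delta)^2+6\delta^2$, and $n=M+2m+1$. Choose $\delta$ small, and then $M$ large. ∎

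### B. Upgrading on a Short Interval

Let $\mathcal X=\{0,1\}$ and $p_y=P_{X|Y}(1|y)$.

**Lemma 10.** *Fix $\eta>0$ and $\tau\in(0,1/4)$, and take $M,n$ from Lemma 9. The following holds for all sufficiently small $\gamma>0$, the threshold depending only on $\eta$ and $\tau$. Let $a\in[\tau,1-\tau]$ and $h=\gamma\sqrt{a(1-a)}$. If every $p_y$ lies in $[a,a+Mh]$, then $\mathrm{QC}(n)\le(\frac1{24}+\eta)\gamma^2$.*

*Proof.* Implied constants below depend only on $\eta$ and $\tau$. Write $p_y=a+hu_y$. Let $V$ be the $|\mathcal Y|\times n$ matrix whose row $y$ is $\sqrt{P_Y(y)}\,\phi_{u_y}^*$, and define
$$\rho=VV^*,\qquad\Delta=VTV^*,\qquad\omega_1(s)=a\rho+s\Delta,\qquad\omega_0(s)=(1-a)\rho-s\Delta .$$
We have $-\|T\|\rho\preceq\Delta\preceq\|T\|\rho$. So for small $\gamma$ and $0\le s\le h$, both $\omega_x(s)$ are positive definite on the range of $V$. The diagonals of $\rho$ and $\Delta$ are $P_Y(y)$ and $P_Y(y)u_y$. Hence $\omega_0(h),\omega_1(h)$ form an upgrade of dimension at most $n$. From now on we work on the range of $V$.

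By (1), the cost is $C(h)$, where
$$C(s)=\mathbb E\,h_2(a+su_Y)+\sum_x\operatorname{Tr}\omega_x(s)\log\omega_x(s)-\operatorname{Tr}\rho\log\rho .$$
Since $\operatorname{Tr}\rho=1$ and $\operatorname{Tr}\Delta=\mathbb Eu_Y$, we have $C(0)=C'(0)=0$. Furthermore,
$$C''(s)=J(\omega_0(s))+J(\omega_1(s))-\mathbb E\frac{u_Y^2}{(a+su_Y)(1-a-su_Y)},$$
where
$$J(\sigma)=\int_0^\infty\operatorname{Tr}\big[\Delta(\sigma+t)^{-1}\Delta(\sigma+t)^{-1}\big]\,dt .$$
The function $J$ is nonincreasing in the semidefinite order, and $J(c\sigma)=J(\sigma)/c$. Therefore
$$C(h)\le\frac{\gamma^2}2\Big[(1+O(\gamma))J(\rho)-(1-O(\gamma))\,\mathbb Eu_Y^2\Big]. \tag{8}$$

It remains to bound $J(\rho)$. Let $\lambda_j$ be the positive eigenvalues of $V^*V=\mathbb E\,\phi_{u_Y}\phi_{u_Y}^*$. Let $T_{jk}$ and $A_{jk}$ be the matrix entries between the corresponding orthonormal eigenvectors. The singular value decomposition of $V$ gives
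$$J(\rho)=\sum_{j,k}\lambda_j\lambda_k|T_{jk}|^2\int_0^1\frac{dt}{t\lambda_j+(1-t)\lambda_k}.$$
The integrand has a nonnegative fourth derivative, so Simpson's rule overestimates the integral. Thus
$$J(\rho)\le\sum_{j,k}\Big[\frac{\lambda_j+\lambda_k}6+\frac13\cdot\frac{4\lambda_j\lambda_k}{\lambda_j+\lambda_k}\Big]|T_{jk}|^2 .$$
Since $2T_{jk}=A_{jk}+\overline{A_{kj}}$, the Cauchy–Schwarz inequality gives
$$\frac{4\lambda_j\lambda_k}{\lambda_j+\lambda_k}|T_{jk}|^2\le\lambda_k|A_{jk}|^2+\lambda_j|A_{kj}|^2 .$$
Summing, we obtain
$$J(\rho)\le\tfrac13\mathbb E\|T\phi_{u_Y}\|^2+\tfrac23\mathbb E\|A\phi_{u_Y}\|^2\le\mathbb Eu_Y^2+\tfrac1{12}+\eta .$$
The last step uses Lemma 9 and $\operatorname{Re}\langle\phi_u,A\phi_u\rangle=\langle\phi_u,T\phi_u\rangle=u$. Substituting in (8) and recalling that $0\le u_Y\le M$ proves the lemma. ∎

### C. Proof of the Upper Bound in Theorem 6

Fix $\eta$ and $\tau$, and let $\gamma\to0$. Cover $[\tau,1-\tau]$ by consecutive intervals of the form $[a,a+M\gamma\sqrt{a(1-a)}]$, starting at $a=\tau$. Under the measure $dp/\sqrt{p(1-p)}$, each has mass $M\gamma(1+O(\gamma))$, and $[0,1]$ has mass $\pi$. So there are at most $(1+o(1))\pi/(M\gamma)$ intervals. Group the letters with $p_y\in[\tau,1-\tau]$ by interval, and apply Lemma 10 to each group.

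On $[0,\tau]$ we use the classical splitting of [2]. Take a grid of at most $7\sqrt\tau/\gamma+2$ points whose square roots are spaced by at most $\gamma/7$. Split each posterior $p$ outside the grid between its neighbors $p'<p<p''$. Bounding relative entropy by $\chi^2$-divergence, the cost per unit probability is at most
$$\frac{(p-p')(p''-p)}{p(1-p)}\le2\big(\sqrt{p''}-\sqrt{p'}\big)^2<\frac{\gamma^2}{24}.$$
Treat $[1-\tau,1]$ symmetrically.

The direct sum of these upgrades has cost at most $(\frac1{24}+\eta)\gamma^2$ and dimension at most
$$\frac{(1+\eta)\pi+14\sqrt\tau+o(1)}{\gamma},$$
uniformly in $P_{X,Y}$. Hence
$$\limsup_{L\to\infty}L^2\,\mathrm{QC}^*(2,L)\le\big(\tfrac1{24}+\eta\big)\big((1+\eta)\pi+14\sqrt\tau\big)^2 .$$
Let $\eta,\tau\to0$. ∎

### D. Proof of the Lower Bounds in Theorem 6

Both bounds use the distribution from the proof of Theorem 5. For $q=2$, it has posterior $p=\sin^2(\Theta/2)$ with $\Theta$ uniform on $[0,\pi]$. This is also the hard channel of [6].

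Here $\Psi$ is uniform on a quarter circle. It lies within distance $r$ of a given unit vector with probability at most $\frac8\pi\arcsin(r/2)$, which is $(\frac4\pi+o(1))r$ as $r\to0$. The derivation of (5) therefore applies with $d=1$ and $r_0=(1-o(1))\pi/(4L)$. This gives $\mathrm{QC}^*(2,L)\ge(1-o(1))\pi^2/(96L^2)$.

The classical bound is proved in [6] for symmetric upgrades. We include the standard argument for arbitrary ones. Given an upgrade with $L$ letters, let $\bar h$ be the piecewise linear interpolant of $h_2$ whose nodes are $0$, $1$ and the posteriors $p_z=P_{X|Z}(1|z)$. The function $\bar h$ is concave, and $p_Y=\mathbb E[p_Z|Y]$. Hence $H(X|Z)=\mathbb E\bar h(p_Z)\le\mathbb E\bar h(p_Y)$, so the cost is at least $\mathbb E(h_2-\bar h)(p_Y)$.

The functions $\bar h$ are concave and lie between $0$ and $h_2$, so they form an equicontinuous family. We may thus pass from the finite nets to the continuous distribution of $p$.

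Adding nodes only decreases the lower bound. Given a small $\eta>0$, add $N$ nodes, including those at $\Theta=\eta$ and $\Theta=\pi-\eta$. Choose them so that, between these two, $p(1-p)$ varies by a factor of at most $1+\eta$ on each gap. Here $N$ depends only on $\eta$.

We have $-h_2''(p)=1/(p(1-p))$ and $dp=\sqrt{p(1-p)}\,d\Theta$. A gap of angular length $t$ therefore contributes at least $(1-O(\eta))\,t^3/(12\pi)$. There are at most $L+N$ gaps in $[\eta,\pi-\eta]$, of total length $\pi-2\eta$. By convexity, their contributions sum to at least
$$(1-O(\eta))\frac{\pi^2}{12(L+N)^2}.$$
Let $L\to\infty$, and then $\eta\to0$. ∎
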